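\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath}
\usepackage{amsthm}

\title{Minimum Electorates for the Strong $S_k$-Property \\
       and Implications for Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sm}{\setminus}
\newcommand{\seq}{\subseteq}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\VCD}{\mathrm{VCD}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\maketitle

\begin{abstract}
In a tournament with the weak $S_k$-property, any $k$ players lose to
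a common opponent. The strong $S_k$-property asks for an opponent with
any prescribed pattern of wins and losses against them. Simon observed
that the classical bounds on the number of players are essentially the
same for both properties. We ask whether this remains true for the
number of voters needed to produce the tournament by majority rule.
It does not: the strong property needs $\Theta(k)$ voters, whereas
the weak property needs only $\Theta(k/\log k)$. More precisely, the
strong property always requires more than $k/10$ voters, and $120k+1$
voters suffice for every number $n \ge 2^{1000k}$ of players.
As for teaching, we show that the concept class of any tournament has
a teaching dimension at most linear in its VC-dimension. With $m$
voters, the largest teaching dimension is of order $m \log m$, and the
recursive teaching dimension can be $\Omega(m)$ although a single
example suffices in the No-Clash model.
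\end{abstract}

\section{Introduction}

Sch\"utte asked for tournaments in which any $k$ players lose to a
common opponent. Erd\H{o}s~\cite{E1963} showed that random tournaments
of order $O(k^2 2^k)$ can have this \emph{weak $S_k$-property}, and
Graham and Spencer~\cite{GS1971} gave explicit examples of
order $O(k^2 4^k)$. In order to separate two models of teaching,
Simon~\cite{S2022} considered the \emph{strong $S_k$-property}, where
the opponent must realize an arbitrary pattern of wins and
losses.\footnote{In graph theory, such tournaments are also called
$k$-existentially closed.} He found that both results carry over.
One may therefore wonder whether the strong property is, in any
natural sense, more expensive than the weak one.

Apart from its order, a classical measure for the cost of a tournament
is the number of voters needed to produce it by majority rule.
McGarvey~\cite{M1953} showed that every tournament can be produced in
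this way, and Erd\H{o}s and Moser~\cite{EM1964} showed that
$O(n/\log n)$ voters suffice for order $n$. Alon, Brightwell, Kierstead,
Kostochka and Winkler~\cite{ABKKW2006} proved that a tournament with
$m$ voters has a dominating set of size $O(m \log m)$. Thus the weak
$S_k$-property needs $\Omega(k/\log k)$ voters. Constructions with
few voters and a large domination number are found in~\cite{ABKKW2006}
and in the recent work of Ai and Yi~\cite{AY2026}. For the strong
property, the question does not seem to have been raised. The cited
results place the answer between $\Omega(k/\log k)$ and $O(k2^k)$.

Our main result is that the answer is $\Theta(k)$. The lower bound
holds for tournaments of any order. It is not a matter of counting
patterns, since $m$ voters offer up to $(k+1)^m$ ways of placing an
opponent among $k$ players. Instead, we find two sets of players that
interlace in the rankings of all voters at once. The upper bound is
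obtained by the probabilistic method, and it holds for every
order $n \ge 2^{1000k}$. So the electorate need not grow with the
tournament. For the weak property this is trivial, because one can add
players whom everybody ranks last. For the strong property, every new
player creates new patterns that have to be realized.

Since $O(k/\log k)$ voters suffice for the weak property, the two
properties are separated by a factor of order $\log k$. We claim no
novelty for this bound on the weak property, for which the reader
should consult~\cite{AY2026}. A short proof is included so that the
separation can be checked within this paper.

We finally return to teaching. A simple link with dominating sets shows
that, in the class induced by a tournament, every concept can be taught
with $O(d)$ examples, where $d$ is the VC-dimension. For general
classes, even the recursive teaching dimension can be of
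order $d^2$~\cite{BCIM2026,CLW2026,HS2026}, and Hanneke and
Shaeiri~\cite[Remark~3]{HS2026} have announced that this can happen for
classes which, like those of tournaments, have No-Clash teaching
dimension~$1$.

\medskip
Section~\ref{sec:definitions} collects the basic notions.
Section~\ref{sec:lower} states the main theorem and proves the lower
bound. The upper bounds follow in Section~\ref{sec:construction}, and
Section~\ref{sec:teaching} deals with teaching.

\section{Tournaments, Voters and Teaching Models} \label{sec:definitions}

Throughout the paper, $[n] = \{1,\ldots,n\}$, and $\log$ denotes the
logarithm to base $2$.

\subsection{Tournaments and Voters}

A \emph{tournament} $G = (V,E)$ is an orientation of a finite complete
graph, and its \emph{order} is $|V|$. We say that $x$ \emph{beats} $a$
if $(x,a) \in E$. A set $S \seq V$ is \emph{dominating} if every vertex
outside $S$ is beaten by a vertex in $S$. The size of a smallest
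dominating set is denoted by $\gamma(G)$.

\begin{definition}[Tournament with $m$ Voters]
A \emph{voter} is a linear order on $V$. Let $m$ be odd. We call $G$ a
\emph{tournament with $m$ voters} if there are $m$ voters such that
$x$ beats $a$ precisely when more than half of them rank $x$ above $a$.
\end{definition}

\noindent
Adding two opposite voters changes nothing, so a tournament with
$m$ voters is also a tournament with $m+2$ voters.\footnote{Nothing is
lost by taking $m$ odd. If an even electorate produces no ties, then
any one voter can be dropped.}

\subsection{Teaching Models}

The following notions are needed only in Section~\ref{sec:teaching}.
A \emph{concept class} $\cC$ is a non-empty family of subsets of a
finite domain $\cX$. Two concepts \emph{agree on} $D \seq \cX$ if they
have the same intersection with $D$. The \emph{VC-dimension} $\VCD(\cC)$
is the size of a largest set $D$ all of whose subsets are of the
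form $C \cap D$ with $C \in \cC$.

\begin{definition}[Teaching Dimensions, see~\cite{DFSZ2014,KSZ2019}]
Let $\cC$ be a concept class.
\begin{enumerate}
\item
For $C \in \cC$, let $\TD(C,\cC)$ be the size of a smallest set on which
no other concept of $\cC$ agrees with $C$. The maximum of these numbers
is the \emph{teaching dimension} $\TD(\cC)$. Their minimum is denoted
by $\TD_{min}(\cC)$.
\item
The \emph{recursive teaching dimension} $\RTD(\cC)$ is the maximum
of $\TD_{min}(\cC')$ over all non-empty $\cC' \seq \cC$.
\item
The \emph{No-Clash teaching dimension} $\NCTD(\cC)$ is the smallest $t$
for which there are sets $T(C) \seq \cX$ of size at most $t$ such that
no two distinct concepts $C,C' \in \cC$ agree on $T(C) \cup T(C')$.
\end{enumerate}
\end{definition}

\section{Electorates for the $S_k$-Property} \label{sec:lower}

\begin{definition}[Weak and Strong $S_k$-Property~\cite{S2022}]
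Let $G$ be a tournament of order at least $k$. A \emph{witness} for
distinct vertices $a_1,\ldots,a_k$ and signs $b_1,\ldots,b_k \in \{\pm1\}$
is a further vertex that beats $a_i$ if $b_i = +1$ and is beaten
by $a_i$ if $b_i = -1$. The tournament has the \emph{strong
$S_k$-property} if a witness exists for all choices of vertices and
signs. It has the \emph{weak $S_k$-property} if a witness exists
whenever all signs are $+1$.
\end{definition}

Let $\varphi(k)$ and $\Phi(k)$ be the smallest numbers of voters in a
tournament with the weak and the strong $S_k$-property, respectively.
Here is our main result.

\begin{theorem} \label{th:main}
For every $k \ge 1$, we have
\[ \frac{k}{10} < \Phi(k) \le 120k+1 \enspace . \]
In contrast, $\varphi(k) = \Theta(k/\log k)$ as $k \to \infty$.
Hence $\Phi(k)/\varphi(k) = \Theta(\log k)$.
\end{theorem}

We have not tried to optimize the constants. The two upper bounds are
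Theorems~\ref{th:strong} and~\ref{th:weak} below. The weak
$S_k$-property implies that $\gamma(G) > k$, so the lower bound
on $\varphi(k)$ is a consequence of the following known result.

\begin{theorem}[\cite{ABKKW2006}] \label{th:abkkw}
There is an absolute constant $K$ such that $\gamma(G) \le K m \log m$
for every tournament $G$ with $m \ge 3$ voters.
\end{theorem}

The rest of this section is concerned with the lower bound on $\Phi(k)$.
As in Beck's partial coloring method~\cite{B1981}, we use the pigeonhole
principle to find two sets with the same statistics, and then pass to
their difference. Dyadic intervals are a standard tool for the
discrepancy of permutations; see Bohus~\cite{B1990}. The point of the
next lemma is that the discrepancy is only~$1$. To achieve this, we
subdivide each ranking until the elements of the set are isolated. The
resulting tree is a trie, and random tries are known to have linear
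size~\cite[Section~6.3]{K1998}.

\begin{lemma} \label{lem:interlace}
Consider $m \ge 3$ linear orders on a set $W$ of size $2^{10m}$. There
are disjoint sets $P,Q \seq W$ with $m < |P| = |Q| \le 5m$ such that
\begin{equation} \label{eq:interlace}
\bigl|\, |P \cap I| - |Q \cap I| \,\bigr| \le 1
\end{equation}
for every initial segment $I$ of each of the $m$ orders.
\end{lemma}

\begin{proof}
In each order, repeated halving splits $W$ into $2^h$ \emph{dyadic
intervals} of depth $h$, for $h = 0,\ldots,10m$. Given a
set $A \seq W$ of size $5m$, call a dyadic interval \emph{crowded} if it
contains at least two elements of $A$. The crowded intervals of one
order form a tree with root $W$.

\smallskip\noindent
\emph{There are few crowded intervals.}
Choose $A$ uniformly at random, and fix one order. Two distinct random
elements lie in the same interval of depth $h$ with probability at
most $2^{-h}$. With $y = 5m/\sqrt{2}$, the expected number of crowded
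intervals of depth $h$ is therefore at most $\min\{2^h, y^2 2^{-h}\}$.
Let $u$ be the power of $2$ with $y/2 < u \le y$. Then
\[
\sum_{h \ge 0} \min\{2^h, y^2 2^{-h}\} \le 2u + \frac{y^2}{u} \le 3y
\enspace ,
\]
where the last inequality is equivalent to $(2u-y)(u-y) \le 0$.
Summed over all orders, the expected number of crowded intervals is at
most $3ym < 10.61m^2$. By Markov's inequality, this number is at
most $11m^2$ for a fraction of at least $1/30$ of the sets $A$.

\smallskip\noindent
\emph{Many sets have the same sketch.}
The \emph{sketch} of $A$ is the following word. Take the orders one after
the other, and traverse the tree of crowded intervals in preorder. For
each crowded interval, write down one letter which tells, for each of
its two halves, whether that half contains no element, one element or
several elements of $A$. There are six possible letters, since the two
halves together contain at least two elements.

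Reading a sketch from left to right, one can rebuild the trees and
recognize where the word ends. Hence no sketch is a proper prefix of
another one, and at most $6^{11m^2} < 2^{28.5m^2}$ sketches have length
at most $11m^2$. Some sketch is thus shared by a fraction of at
least $2^{-28.5m^2}/30$ of all sets of size $5m$.

Fix a set $A$ with this sketch. The fraction of sets $A'$ of size $5m$
with $|A \cap A'| \ge 4m$ is at most
\[
\binom{5m}{4m} \left(\frac{5m}{2^{10m}}\right)^{4m} \le
2^{5m + 4m\log(5m) - 40m^2} \le 2^{-33m^2} < \frac{2^{-28.5m^2}}{30}
\enspace .
\]
Here we used that $5m \le 5m^2/3$ and $\log(5m) \le 4m/3$ for $m \ge 3$.
So there is a set $A'$ with the same sketch as $A$ and
with $|A \cap A'| < 4m$. Put $P = A \sm A'$ and $Q = A' \sm A$. These
sets are disjoint and have the required size.

\smallskip\noindent
\emph{The two sets interlace.}
Fix an order. The maximal dyadic intervals that are not crowded form a
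partition of $W$. Because the sketches coincide, $A$ and $A'$ yield the
same partition, and every part contains the same number of elements
from $A$ as from $A'$, namely $0$ or $1$. An initial segment $I$ is a
union of parts and a piece of at most one further part.
Hence $|A \cap I|$ and $|A' \cap I|$ differ by at most $1$. Removing the
common elements gives~(\ref{eq:interlace}).
\end{proof}

\begin{theorem} \label{th:lower}
If a tournament with $m$ voters has the strong $S_k$-property,
then $k < 10m$.
\end{theorem}

\begin{proof}
With a single voter, the top vertex is unbeaten. We may therefore assume
that $m \ge 3$. Suppose that $k \ge 10m$. Different sign patterns on the
same $k$ vertices have different witnesses, so the order is at
least $2^k$. Choose a set $W$ of $2^{10m}$ vertices, restrict the voters
to $W$, and take $P$ and $Q$ from Lemma~\ref{lem:interlace}.
Since $|P \cup Q| \le k$, some vertex $x$ beats all of $P$ and is beaten
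by all of $Q$.

Let $v(a)$ be the number of voters who rank $x$ above $a$.
Then $v(a) \ge (m+1)/2$ for $a \in P$ and $v(a) \le (m-1)/2$
for $a \in Q$. Consequently,
\[ \sum_{a \in P} v(a) - \sum_{a \in Q} v(a) \ge |P| > m \enspace . \]
On the other hand, the elements of $W$ that a voter ranks below $x$ form
an initial segment. By~(\ref{eq:interlace}), each voter contributes at
most $1$ to the left-hand side. This is a contradiction.
\end{proof}

\section{Construction of Small Electorates} \label{sec:construction}

Both constructions use pairs of voters who cancel each other on most
pairs of vertices. This device goes back to~\cite{M1953,EM1964}.
Suppose that, in each \emph{coordinate} $t \in [q]$, every
vertex $x \in V$ has a \emph{block} $\beta_t(x)$, which is an arbitrary
label, and a \emph{height} $h_t(x) \in \{-1,0,1\}$. Define the
\emph{score} of $x$ against $a$ by
\[
\score(x,a) = \sum_{t:\ \beta_t(x) = \beta_t(a)} \sgn(h_t(x) - h_t(a))
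\enspace .
\]
Note that $\score(a,x) = -\score(x,a)$.

\begin{lemma} \label{lem:score}
There is a tournament on $V$ with $2q+1$ voters in which $x$ beats $a$
whenever $\score(x,a) > 0$.
\end{lemma}

\begin{proof}
Identify the vertices and the labels with integers. For each $t$, take
two voters who order the vertices lexicographically by the keys
\[
(\beta_t(x), h_t(x), x) \quad\mbox{and}\quad (-\beta_t(x), h_t(x), -x)
\enspace ,
\]
with larger keys ranked higher. If two vertices have the same block and
different heights, then both voters prefer the higher one. In all other
cases, the two voters disagree. After one arbitrary voter is added, the
margin of $x$ over $a$ equals $2\,\score(x,a) \pm 1$.
\end{proof}

\subsection{The Strong $S_k$-Property}

\begin{theorem} \label{th:strong}
For every $k \ge 1$ and every $n \ge 2^{1000k}$, there is a tournament
of order $n$ with $120k+1$ voters that has the strong $S_k$-property.
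\end{theorem}

We set $V = [n]$ and
\[
q = 60k \enspace , \quad B = \lceil k n^{1/(3k)} \rceil \enspace , \quad
\eta = k/B \enspace .
\]
Then $\frac12 n^{-1/(3k)} \le \eta \le n^{-1/(3k)} \le \frac12$.
Every block $\beta_t(x)$ is chosen uniformly from $[B]$. Every height
vector $(h_1(x),\ldots,h_q(x))$ is chosen uniformly from the vectors
in $\{-1,0,1\}^q$ with at most $2k$ non-zero entries. All these choices
are independent.

For a sequence $a_1,\ldots,a_k$ of distinct vertices, let
\[
S_i = \{t \in [q]: \beta_t(a_i) = \beta_t(a_j) \mbox{ for some } j < i\}
\enspace .
\]
We call the sequence \emph{sparse} if $|S_i| \le 8k$ for all $i$. The
first lemma is the usual peeling argument for sparse random hypergraphs.

\begin{lemma} \label{lem:sparse}
With probability at least $3/4$, every set of $k$ vertices can be
arranged as a sparse sequence.
\end{lemma}

\begin{proof}
Call a set $U$ of size $\ell$, where $2 \le \ell \le k$, \emph{dense} if
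each $a \in U$ has more than $8k$ coordinates in which it shares its
block with another member of $U$. Call a pair $(a,t) \in U \times [q]$ a
\emph{repetition} if $\beta_t(a) = \beta_t(a')$ for some $a' \in U$
with $a' < a$. A block shared by $j \ge 2$ members accounts
for $j-1 \ge j/2$ repetitions. Hence a dense set has at least $4k\ell$
repetitions.

Expose the blocks one at a time, in increasing order of the vertices.
Each pair is a repetition with conditional probability at most $\eta$.
So $U$ is dense with probability at most $2^{q\ell}\eta^{4k\ell}$, and
the probability that a dense set exists is at most
\[
\sum_{\ell \ge 2} \left(n 2^{60k} \eta^{4k}\right)^\ell \le
\sum_{\ell \ge 2} \left(2^{60k} n^{-1/3}\right)^\ell < \frac14 \enspace .
\]
If there is no dense set, we can arrange any $k$ vertices from last to
first. In each step, we pick a vertex that shares its block with the
other remaining vertices in at most $8k$ coordinates.
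\end{proof}

A vertex $x$ can influence its game against $a_i$ by entering a block
of $a_i$ at height $b_i$. This may disturb its games against other
vertices in the same block, and those games then need further
coordinates. The next lemma shows that, for a sparse sequence, this
cascade of corrections can be kept short, and in many different ways.

\begin{lemma} \label{lem:witness}
Fix the blocks and heights of a sparse sequence $a_1,\ldots,a_k$, and fix
signs $b_1,\ldots,b_k$. Any other vertex $x$ satisfies
\begin{equation} \label{eq:witness}
b_i \cdot \score(x,a_i) > 0 \quad \mbox{for } i = 1,\ldots,k
\end{equation}
with probability at least $2^{-163k}\eta^{2k}$.
\end{lemma}

\begin{proof}
We run an auxiliary random process, independent of $x$, that selects
disjoint sets $J_1,\ldots,J_k \seq [q]$. In step $i$, put
\begin{align*}
N_i &= 1 + \sum_{j<i} |\{t \in J_j: \beta_t(a_j) = \beta_t(a_i)\}|
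\enspace , \\
R_i &= \{t \in [q]: h_t(a_i) = 0\} \sm (S_i \cup J_1 \cup \ldots \cup J_{i-1})
\enspace .
\end{align*}
If $|J_1| + \ldots + |J_{i-1}| + N_i \le 2k$, let $J_i$ be a uniformly
random subset of $R_i$ of size $N_i$. Otherwise let $J_i = \emptyset$.
At most $2k$ coordinates are ever selected, so that
\[ |R_i| \ge 60k - 2k - 8k - 2k = 48k \enspace . \]

\noindent
\emph{The numbers $N_i$ are small.}
Write $\|X\| = (\Ex X^2)^{1/2}$. We show by induction on $i$
that $\|N_i\|^2 \le 11/3$. For $j<i$, let
\[ S_{ij} = \{t \in [q] \sm S_j: \beta_t(a_j) = \beta_t(a_i)\} \enspace . \]
If $t \in S_{ij}$, then $a_j$ is the first member of the sequence with
the block $\beta_t(a_i)$ in coordinate $t$. For fixed $i$, the
sets $S_{ij}$ are therefore disjoint subsets of $S_i$. Since $J_j$
avoids $S_j$, we have
\[
N_i = 1 + \sum_{j<i} X_j \quad\mbox{where}\quad X_j = |J_j \cap S_{ij}|
\enspace .
\]
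Given $J_1,\ldots,J_{j-1}$, the variable $X_j$ is hypergeometric or
identically zero. Its conditional mean $\mu_j$ is at
most $N_j|S_{ij}|/(48k)$, and its conditional variance is at
most $\mu_j$. The induction hypothesis gives $\|N_j\| \le 2$, and so
\[
\Bigl\| \sum_{j<i} \mu_j \Bigr\| \le \frac{2|S_i|}{48k} \le \frac13
\enspace .
\]
The variables $X_j - \mu_j$ are martingale differences and hence
orthogonal. It follows that
\[
\Bigl\| \sum_{j<i} (X_j - \mu_j) \Bigr\|^2 \le \Ex \sum_{j<i} \mu_j
\le \frac13 \enspace .
\]
Thus $\|N_i\|^2 \le (1 + 1/3 + 1/\sqrt3)^2 < 11/3$, which completes the
induction.

Call an outcome $J = (J_1,\ldots,J_k)$ \emph{good}
if $\sum_i N_i^2 \le 4k$. By Markov's inequality, the outcome is good
with probability at least $1/12$. For a good outcome, the Cauchy-Schwarz
inequality gives $N := \sum_i N_i \le 2k$, so that $|J_i| = N_i$ for
all $i$. The probability of a particular good outcome is
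\begin{equation} \label{eq:outcome}
\pi(J) = \prod_{i=1}^{k} \binom{|R_i|}{N_i}^{-1} \le
\prod_{i=1}^{k} \left(\frac{N_i}{k}\right)^{N_i} \le 2^{4k} k^{-N}
\enspace ,
\end{equation}
where we used $N_i \le 2^{N_i}$.

\smallskip\noindent
\emph{Good outcomes describe witnesses.}
For a good outcome $J$, let $\cE(J)$ be the following event concerning
the blocks and heights of $x$:
\begin{itemize}
\item
For every $j$ and every $t \in J_j$, we have $\beta_t(x) = \beta_t(a_j)$
and $h_t(x) = b_j$.
\item
For every other $t$, we
have $\beta_t(x) \notin \{\beta_t(a_1),\ldots,\beta_t(a_k)\}$
and $h_t(x) = 0$.
\end{itemize}
This event implies~(\ref{eq:witness}). Indeed, each of the $N_i$
coordinates in $J_i$ contributes $1$ to $b_i \cdot \score(x,a_i)$,
because $a_i$ has height $0$ there. Among the coordinates
in $J_1 \cup \ldots \cup J_{i-1}$, exactly $N_i - 1$ put $x$ and $a_i$
in the same block, and each of them contributes at least $-1$.
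Coordinates in $J_j$ with $j>i$ contribute nothing, because $J_j$
avoids $S_j$. The remaining coordinates contribute nothing either.

The events $\cE(J)$ are pairwise disjoint. To see this, note that
on $\cE(J)$ we can recover $J_j$ as the set of all $t \notin S_j$
with $\beta_t(x) = \beta_t(a_j)$.

The prescribed height vector has $N \le 2k$ non-zero entries, so its
probability is at least $3^{-q}$. A prescribed block has
probability $1/B$, and at most $k$ given blocks are avoided with
probability at least $1/2$. Together with~(\ref{eq:outcome}), this yields
\[
\Pr[\cE(J)] \ge 6^{-q} B^{-N} \ge 6^{-q} 2^{-4k} \eta^{N} \pi(J) \ge
6^{-q} 2^{-4k} \eta^{2k} \pi(J) \enspace .
\]
Summing over the good outcomes, we find that~(\ref{eq:witness}) has
probability at least
$\frac{1}{12} 6^{-60k} 2^{-4k} \eta^{2k} \ge 2^{-163k}\eta^{2k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strong}]
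Let $p = 2^{-163k}\eta^{2k}$. Since $n \ge 2^{1000k}$, we have
\[ p \ge 2^{-165k} n^{-2/3} \ge n^{-5/6} \enspace . \]
Fix a sequence of $k$ distinct vertices and a sequence of signs. The
blocks and heights of the other $n-k \ge n/2$ vertices are independent.
By Lemma~\ref{lem:witness}, the probability that the sequence is sparse
and yet no vertex satisfies~(\ref{eq:witness}) is at
most $\exp(-n^{1/6}/2)$. There are at most $(2n)^k \le \exp(\log^2 n)$
choices of vertices and signs, and
\[ \exp\left(\log^2 n - n^{1/6}/2\right) < \frac14 \]
for $n \ge 2^{1000}$. In view of Lemma~\ref{lem:sparse}, there is a
choice of blocks and heights for which~(\ref{eq:witness}) has a solution
for all $k$ vertices and all signs. Now apply Lemma~\ref{lem:score}.
\end{proof}

\subsection{The Weak $S_k$-Property}

We now supply the bound with which $\Phi(k)$ is compared. The plan of
the proof is to choose a position against which the given players score
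little, and then to outscore them in groups. A plan of this kind is also
used by Ai and Yi~\cite{AY2026}.

\begin{theorem}[cf.~\cite{AY2026}] \label{th:weak}
We have $\varphi(k) = O(k/\log k)$ as $k \to \infty$.
\end{theorem}

\begin{proof}
Let $k$ be large and $N = 5k$. The vertices are the pairs $(y,c)$
where $y \in [N]$ and where $c: [N] \to \{0,1,2,\ldots\}$ satisfies
\[ c(y) = 0 \quad\mbox{and}\quad \sum_{z \in [N]} 2^{c(z)} \le 2N \enspace . \]
Using $O(N/\log N)$ coordinates, we will choose blocks and heights such
that
\begin{equation} \label{eq:weak-score}
\score((y,c),(y',c')) = c(y') - c'(y) \enspace .
\end{equation}

Let us first check that this suffices. Let $(y_1,c_1),\ldots,(y_k,c_k)$
be given. At least $4k$ elements of $[N]$ differ from all $y_i$. By
averaging, one of them, say $y$,
satisfies $\sum_i 2^{c_i(y)} \le 2Nk/(4k) = N/2$.
Put $c(z) = 1 + \max\{c_i(y): y_i = z\}$ for $z \in \{y_1,\ldots,y_k\}$,
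and $c(z) = 0$ elsewhere. Then $\sum_z 2^{c(z)} \le 2N$, so $(y,c)$ is a
vertex. Its score against each $(y_i,c_i)$ is positive, and
Lemma~\ref{lem:score} applies.

\smallskip\noindent
\emph{Random families of blocks.}
Put $b = \lfloor \frac14 \log N \rfloor$, $r = \lceil 15N/b \rceil$
and $u_0 = N/\log^2 N$. For $u_0 \le u \le N$,
let $s(u) = \lfloor b/\log(2N/u) \rfloor$, so that $1 \le s(u) \le b$.
We choose independent random families $\cB_1,\ldots,\cB_{2r}$, each
consisting of pairwise disjoint subsets of $[N]$. For $t \le r$, we draw
elements one at a time without replacement and
form $\lceil \sqrt N \rceil$ sets of each of the sizes $1,\ldots,b$.
For $t > r$, we include each singleton independently with
probability $1/2$. Call $t$ \emph{free for $y$} if no set in $\cB_t$
contains $y$. With probability tending to $1$, the following holds:
\begin{enumerate}
\item
For every $U \seq [N]$ with $|U| \ge u_0$, all but at most $N^{0.9}$ of
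the families $\cB_1,\ldots,\cB_r$ contain a subset of $U$ of
size $s(|U|)$.
\item
For every $y$, all but at most $N^{0.9}$ of the indices $t \le r$ are
free for $y$.
\item
For all $y \neq z$, at least $r/5$ indices $t > r$ are free for $y$ and
satisfy $\{z\} \in \cB_t$.
\end{enumerate}
As for the first assertion, each family uses only $O(\sqrt N \log^2 N)$
draws, so each draw lies in $U$ with conditional probability at
least $|U|/(2N)$. Each set of size $s(|U|)$ is thus contained in $U$
with conditional probability at least $2^{-b} \ge N^{-1/4}$. Hence a
family fails with probability at most $\exp(-N^{1/4})$, and the
assertion fails with probability at most $2^{N+r}\exp(-N^{1.15})$. The
other two assertions follow from the Chernoff bound. The expected number
of non-free indices in the second is $O(\sqrt N \log N)$, and the
expected number of suitable indices in the third is $r/4$. We fix
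families with all three properties.

\smallskip\noindent
\emph{Decomposing a vertex.}
We claim that, for every vertex $(y,c)$, there are a set $J$ of indices
free for $y$ and sets $D_t \in \cB_t$ such that
\begin{equation} \label{eq:decomposition}
c(z) = |\{t \in J: z \in D_t\}| \quad \mbox{for all } z \in [N] \enspace .
\end{equation}
It suffices to partition each level set $U_w = \{z: c(z) \ge w\}$,
$1 \le w \le \log(2N)$, without using any index twice. Note
that $|U_w| \le 2N/2^w$. While the remainder $U$ of a level set has at
least $u_0$ elements, we remove a subset of size $s(|U|)$ that belongs
to $\cB_t$ for some unused free index $t \le r$.

Charge $1/s(|U|) \le 2\log(2N/|U|)/b$ to each removed element.
Since $\sum_{i=1}^{u} \log(2N/i) \le u\log(2eN/u)$, and since the
right-hand side increases with $u$ for $u \le 2N$, the total number of
steps is at most
\[
\frac2b \sum_{w \ge 1} \sum_{i=1}^{|U_w|} \log\frac{2N}{i} \le
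\frac{4N}{b} \sum_{w \ge 1} \frac{w + \log e}{2^w} < \frac{14N}{b}
\enspace .
\]
Because $14N/b + 2N^{0.9} < r$, the first two properties always provide
an index. At most $u_0\log(2N) < r/5$ elements remain in all level sets
together, and none of them equals $y$. The third property allows us to
remove them as singletons. This proves the claim.

Finally, give $(y,c)$ the block $D_t$ and the height $1$ in each
coordinate $t \in J$. In each coordinate $t \notin J$, give it the
height $0$ and, as its block, the member of $\cB_t$ that contains $y$
(or a dummy label if there is none). Consider a second vertex $(y',c')$.
If $t \in J$ and $y' \in D_t$, then $t$ is not free for $y'$,
so $(y',c')$ has block $D_t$ and height $0$ in this coordinate. Hence a
coordinate $t$ contributes $+1$ to $\score((y,c),(y',c'))$ precisely
when $t \in J$ and $y' \in D_t$. By~(\ref{eq:decomposition}), there
are $c(y')$ such coordinates. By symmetry, $c'(y)$ coordinates
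contribute $-1$, and~(\ref{eq:weak-score}) follows.
\end{proof}

\noindent
The proof of Theorem~\ref{th:main} is now complete.

\section{Implications for Teaching} \label{sec:teaching}

For a vertex $x$ of a tournament $G$, let $C_x$ be the set of vertices
that $x$ beats, and let $\cC(G) = \{C_x: x \in V\}$. We will use two
observations of Simon~\cite{S2022b,S2022}. First, $\NCTD(\cC(G)) = 1$
if $G$ has at least two vertices, as the choice $T(C_x) = \{x\}$ shows.
Second, the strong $S_k$-property implies
that $\TD_{min}(\cC(G)) \ge k$, because every pattern on $k-1$ vertices
then has at least two witnesses.

The following lemma points in the opposite direction. If $C_x$ is hard
to teach, then the subtournament $G[C_x]$ induced by $C_x$ has no small
dominating set. We put $\gamma = 0$ for the empty tournament.

\begin{lemma} \label{lem:domination}
For every vertex $x$ of a tournament $G$, we
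have $\TD(C_x,\cC(G)) \le 1 + \gamma(G[C_x])$.
\end{lemma}

\begin{proof}
Let $S$ be a smallest dominating set of $G[C_x]$, and let $y \neq x$.
If $y$ beats $x$, then $x \in C_y \sm C_x$. Otherwise $y \in C_x$, so
some $a \in S$ equals $y$ or beats $y$. In this
case, $a \in C_x \sm C_y$. Hence no other concept agrees with $C_x$
on $S \cup \{x\}$.
\end{proof}

The argument by which~\cite{ABKKW2006} bounds domination numbers now
bounds the teaching dimension as well.

\begin{theorem} \label{th:td-vcd}
There is an absolute constant $K$ such
that $\TD(\cC(G)) \le K \cdot \VCD(\cC(G))$ for every tournament $G$.
\end{theorem}

\begin{proof}
We may assume that $G$ has at least two vertices, so
that $d = \VCD(\cC(G)) \ge 1$. Fix $x$ with $C_x \neq \emptyset$. The
zero-sum game on $G[C_x]$, in which both sides name a vertex and the
winning vertex earns one unit, is symmetric and has value $0$. An
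optimal strategy is a probability distribution on $C_x$ under which, for
every $y \in C_x$, the vertices that beat $y$ weigh at least as much as
the vertices beaten by $y$. Each of the sets $C_x \sm C_y$
with $y \in C_x$ has therefore probability at least $1/2$. These sets
form a class of VC-dimension at most $d$.

By the $\varepsilon$-net theorem~\cite{BEHW1989}, for any such class and
any distribution, there are $O(d)$ points which meet every member of
probability at least $1/2$. These points form a dominating set
of $G[C_x]$, and Lemma~\ref{lem:domination} gives the result.
\end{proof}

\noindent
In terms of the number of voters, we obtain the following.

\begin{corollary} \label{cor:teaching}
Let $m$ be odd and sufficiently large.
\begin{enumerate}
\item
The maximum of $\TD(\cC(G))$ over all tournaments $G$ with $m$ voters
is $\Theta(m\log m)$.
\item
Let $k = \lfloor (m-1)/120 \rfloor$. For every $n \ge 2^{1000k}$, there
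is a tournament $G$ of order $n$ with $m$ voters such that
\[
\NCTD(\cC(G)) = 1 \quad\mbox{and}\quad
\RTD(\cC(G)) \ge \TD_{min}(\cC(G)) \ge k \enspace .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Every subtournament of a tournament with $m$ voters is again a
tournament with $m$ voters. The upper bound in the first assertion thus
follows from Lemma~\ref{lem:domination} and Theorem~\ref{th:abkkw}.

For the lower bound, Theorem~\ref{th:weak} provides a tournament with
$m$ voters and the weak $S_\ell$-property for
some $\ell = \Omega(m\log m)$. Add a vertex $x$ that every voter ranks
first. For any set $D$ of at most $\ell$ vertices, some old vertex $y$
beats all of $D \sm \{x\}$. Since $x$ belongs to neither $C_x$
nor $C_y$, these two concepts agree on $D$.
Hence $\TD(C_x,\cC(G)) > \ell$.

The second assertion follows from Theorem~\ref{th:strong} and Simon's
two observations.
\end{proof}

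By Corollary~\ref{cor:teaching}, and since $\RTD \le \TD$, the largest
recursive teaching dimension attainable with $m$ voters lies
between $\Omega(m)$ and $O(m\log m)$. We leave its order of magnitude
open. Theorem~\ref{th:lower} shows that a superlinear lower bound cannot
be obtained by way of the strong $S_k$-property.

\end{document}
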